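# How Much Structure Can Replace Discriminant Parameter Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A belief net classifier can be improved by adding arcs or by training its parameters discriminantly. Greiner and Zhou's experiments suggested that a trivial structure with discriminant parameters can compete with a learned structure with observed frequency estimates. We determine how large this effect can be. We consider two classes, $n$ binary attributes, complete data and the large-sample limit. We take the worst case over the linearly separable distributions, with any class prior; on all of these, discriminantly trained NaïveBayes has zero error. The frequency-based learner is given the best structure of in-degree at most $n-r$. For $1\le r\le n/2$, we prove that its worst-case accuracy is

$$\tfrac12+\exp\!\Big(-\Theta\big(\ln 2r+r^3/n^2\big)\Big).$$

Hence tables with $2^{0.99n}$ rows can be exponentially close to guessing where $2n+1$ discriminant parameters are perfect. The matching guarantee comes from a general fact about halfspaces: for $r\le n/2$ and under every distribution, every halfspace has correlation $\Omega(r^{-5})\exp(-O(r^3/n^2))$ with a bounded function that ignores $r$ of its inputs.

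**Keywords:** Naive Bayes, Discriminant Learning, Structure Learning, Lower Bounds, Halfspaces

## 1 Introduction

Filling in a belief net with observed frequencies ("OFE") can give a poor classifier when the structure is wrong. There are two common remedies. One keeps OFE and searches for a better structure [FGG97, GD04]. The other keeps the structure and chooses the parameters that maximize conditional likelihood ("DEP") [GZ01, GSSZ05].

Greiner and Zhou [GZ01] found that NaïveBayes with DEP was about as accurate as a tree-augmented network with OFE. Their Section 5 therefore proposes a tradeoff: a learner may do better to spend its effort on the parameters than on the structure. A tree-augmented network, however, adds only one parent per attribute. One might expect that a few more parents, chosen well, would let OFE catch up.

This paper asks how many parents are needed in the worst case. We let OFE know the true distribution and use the structure with the smallest true classification error, subject only to a bound on in-degree. We also restrict attention to the distributions on which NaïveBayes with DEP is perfect. For two classes and a large number $n$ of binary attributes, we find the following.

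1. Guaranteeing an error below a certain absolute constant requires a table over *all* the variables.
2. Guaranteeing accuracy $1/2+\epsilon$, for a small fixed $\epsilon$, requires in-degree $n-\tilde\Theta(\epsilon^{-2})$, where the tilde hides a factor of $\ln(1/\epsilon)$.
3. Guaranteeing accuracy $1/2+n^{-6}$ still requires in-degree $n-\Theta((n^2\ln n)^{1/3})$.

In each case the stated amount of structure also suffices. All three statements concern the worst separable distribution, whose class prior need not be uniform.

Section 2 defines the quantity we study, and Section 3 states the main theorems. Section 4 presents their ingredients: two families of hard distributions, and two guarantees that hold for every separable distribution. Section 5 discusses the results and their scope, and Section 6 compares them with earlier work on belief net classifiers and on halfspaces. The appendix contains the proofs.

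## 2 Framework

Let $P$ be a distribution over attributes $X\in\{0,1\}^n$ and a class $C\in\{0,1\}$, and put $Y=2C-1$. We write $P_c$ for the distribution of $X$ given $C=c$. For $A\subseteq[n]=\{1,\dots,n\}$, $x_A$ is the restriction of $x$ to $A$, and $|x_A|$ is its number of ones.

A *structure* $G$ is a directed acyclic graph on $C,X_1,\dots,X_n$. Together with a conditional probability table for each node, it defines a belief net $B$ with distribution $P_B$. The net labels $x$ with the class that maximizes $P_B(c\mid x)$, breaking ties in any fixed way. Its probability of error under $P$ is $\mathrm{err}(B)$.

The net $G{+}\mathrm{OFE}$ sets each table entry to the corresponding conditional probability under $P$. This is the large-sample limit of frequency estimation. Rows whose parent configuration has probability zero can be filled in arbitrarily; none of our bounds depends on them.

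**Separable Distributions:** We call $P$ *separable* if there are $w\in\mathbb R^n$ and $\theta\in\mathbb R$ such that $Y(w\cdot X-\theta)>0$ with probability one.

DEP minimizes $\mathrm{LCL}(B)=-\mathbb E\ln P_B(C\mid X)$. Given a separable $P$, take the NaïveBayes structure and set

$$P_B(X_i=1\mid C=0)=\tfrac12,\qquad P_B(X_i=1\mid C=1)=\frac{e^{\lambda w_i}}{1+e^{\lambda w_i}}.$$

With a suitable class prior, the log-odds of this net is $\lambda(w\cdot x-\theta)$. So its LCL tends to $0$ as $\lambda\to\infty$. Every net satisfies $\mathrm{err}(B)\le \mathrm{LCL}(B)/\ln2$, and there are finitely many instances. Thus all NaïveBayes parameters with LCL close enough to optimal have error zero. This is the sense in which NaïveBayes with DEP is perfect on separable distributions.

**Deficiency:** The *family* of a node consists of the node and its parents. We call $G$ *$r$-deficient* if every family that contains $C$ omits at least $r$ attributes. Every structure of in-degree at most $n-r$ is $r$-deficient. Define

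$$\gamma(n,r)\;=\;\inf_{P\text{ separable}}\;\;\max_{G\ r\text{-deficient}}\Big(\tfrac12-\mathrm{err}(G{+}\mathrm{OFE})\Big).\tag{1}$$

This is the advantage over guessing that OFE can guarantee with an ideal structure learner. Equivalently, $1/2-\gamma(n,r)$ is the supremum of the accuracy that NaïveBayes with DEP gains over that learner on separable data. We have $0\le\gamma(n,r)\le1/2$, since the empty graph has error at most $1/2$.

## 3 The Tradeoff

All implied constants in this paper are absolute.

**Theorem 1** *There are constants $K_1,K_2>0$ such that, for all $1\le r\le n/2$,*

$$K_1\Big(\ln 2r+\frac{r^3}{n^2}\Big)\;\le\;\ln\frac1{\gamma(n,r)}\;\le\;K_2\Big(\ln 2r+\frac{r^3}{n^2}\Big).$$

*The first inequality holds for all $1\le r\le n$.* ∎

The advantage therefore decays polynomially in $r$ until $r$ is about $n^{2/3}$, and much faster after that. When $r$ is small compared with $n$, we can say more.

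**Theorem 2** *(a) There is a constant $\epsilon_0>0$ such that $\gamma(n,1)\le 1/2-\epsilon_0$ for all sufficiently large $n$.*

*(b) If $r\ge1$ and $n\ge 24^{32r^3}$, then*

$$\frac1{8\sqrt r}\;\le\;\gamma(n,r)\;\le\; O\Big(\sqrt{\frac{\ln 2r}{r}}\Big).\qquad ∎$$

By contrast $\gamma(n,0)=1/2$, since OFE is perfect when every attribute is a parent of $C$.

Let $k(n,\epsilon)$ be the least $k$ such that every separable distribution has a structure of in-degree at most $k$ on which OFE has accuracy at least $1/2+\epsilon$.

**Corollary 3** *(a) For each $0<\epsilon\le1/8$ and all $n$ sufficiently large in terms of $\epsilon$,*

$$\Omega(\epsilon^{-2})\;\le\; n-k(n,\epsilon)\;\le\; O\big(\epsilon^{-2}\ln(1/\epsilon)\big).$$

*(b) For all sufficiently large $n$ and all $e^{-n}\le\epsilon\le n^{-6}$,*

$$n-k(n,\epsilon)\;=\;\Theta\Big(\big(n^2\ln(1/\epsilon)\big)^{1/3}\Big).\qquad ∎$$

## 4 Hard Distributions and Good Structures

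We first write out what $G{+}\mathrm{OFE}$ computes. Let $A_0$ index the parents of $C$. For each child $X_i$ of $C$, let $A_i$ index its parents other than $C$. Put

$$b=\ln\frac{P(C=1)}{P(C=0)},\qquad \rho_A(x)=\frac{P_1(x_A)}{P_0(x_A)}.$$

If $x$ is in the support of $P$, the factors of $P_B(x,c)$ that do not involve $C$ are positive and cancel from the odds. The net's log-odds is therefore $b+Z(x)$, where

$$Z(x)=\ln\rho_{A_0}(x)+\sum_{X_i\text{ child of }C}\ln\frac{\rho_{A_i\cup\{i\}}(x)}{\rho_{A_i}(x)}.\tag{2}$$

This holds whenever all the marginals appearing in (2) are positive, in which case we say that $Z(x)$ is *defined*.

The function $Z$ depends on $G$, $P_0$ and $P_1$, but not on $b$. A class-0 instance with $Z(x)>-b$ is mislabeled. So if $b>0$, and $Z$ is defined and exceeds $-b$ with $P_0$-probability at least $1-\varepsilon$, then

$$\mathrm{err}(G{+}\mathrm{OFE})\;\ge\;\frac{1-\varepsilon}{1+e^{b}}\;\ge\;\frac12-\frac b4-\frac\varepsilon2.\tag{3}$$

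To obtain a hard distribution, it thus suffices to find one separable pair $P_0,P_1$ for which $Z$ is usually small in every $r$-deficient structure.

### 4.1 Hard Distributions — Equal Weights

The first example is the majority concept, restricted to the two layers next to its boundary.

**Proposition 4** *Let $P_c$ be uniform on $\{x:|x|=\lfloor n/2\rfloor+c\}$.*

*(a) For each $1\le r\le n$ there is a class prior under which OFE has error at least $1/2-O(\sqrt{(\ln 2r)/r})$ on every $r$-deficient structure.*

*(b) For all sufficiently large $n$ there is a class prior under which OFE has error at least $\epsilon_0$ on every $1$-deficient structure, where $\epsilon_0>0$ is a constant.* ∎

These bounds do not depend on $n$, although (2) can have $n+1$ terms. This is due to acyclicity. The $i$-th child from the end of a topological order has at most $n-i$ attribute parents, so only a few tables can be nearly complete.

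### 4.2 Hard Distributions — Random Weights

The second example places the classes in two thin adjacent slabs, perpendicular to a random weight vector.

**Proposition 5** *For each $1\le r\le n$ there is a separable distribution under which OFE has error at least*

$$\frac12-40\,n^2\exp\Big(-\frac{r^3}{60000\,n^2}\Big)$$

*on every $r$-deficient structure.* ∎

In particular, for each $0<\alpha<1$, one distribution holds every structure whose tables have at most $2^{(1-\alpha)n}$ rows to an advantage of at most $40n^2e^{-\alpha^3n/60000}$.

### 4.3 Good Structures — Any Number of Attributes

A function *ignores* $T\subseteq[n]$ if it does not depend on $x_T$. Define

$$\mathrm{cor}_r(P)=\max\big\{\mathbb E[Yg(X)]\;:\;g:\{0,1\}^n\to[-1,1]\text{ ignores some set of }r\text{ attributes}\big\}.$$

Suppose the maximizing $g$ ignores $T$. Consider the structure whose only arcs run from the attributes outside $T$ to $C$. It has in-degree $n-r$, and with OFE it is the Bayes-optimal classifier based on those attributes. It is therefore at least as accurate as the rule that predicts $1$ with probability $(1+g)/2$, and so

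$$\tfrac12-\mathrm{err}(G{+}\mathrm{OFE})\;\ge\;\tfrac12\,\mathrm{cor}_r(P).\tag{4}$$

The next result shows that the exponent $r^3/n^2$ in Proposition 5 cannot be improved.

**Proposition 6** *For every separable $P$ and all $1\le r\le n/2$,*

$$\mathrm{cor}_r(P)\;\ge\;\Omega(r^{-5})\,\exp\big(-O(r^3/n^2)\big).\qquad ∎$$

### 4.4 Good Structures — Very Many Attributes

When $n$ is very large, some of the weights behave almost as if they were equal. The majority example is then the worst case up to a logarithmic factor.

**Proposition 7** *If $r\ge1$ and $n\ge24^{32r^3}$, then every separable $P$ has $\mathrm{cor}_r(P)\ge 1/(4\sqrt r)$.* ∎

## 5 Discussion

**Executive Summary:** On separable distributions, for large $n$, the worst-case accuracies are as follows.

| Classifier | Worst-case accuracy |
|---|---|
| NaïveBayes + DEP | $1$ |
| Best structure + OFE, in-degree $n$ | $1$ |
| Same, in-degree $n-1$ | at most $1-\epsilon_0$ |
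| Same, in-degree $n-r$, $r$ fixed | $\frac12+\tilde\Theta(r^{-1/2})$ |
| Same, $2\le r\le (n^2\ln n)^{1/3}$ | $\frac12+r^{-\Theta(1)}$ |
| Same, $(n^2\ln n)^{1/3}\le r\le n/2$ | $\frac12+e^{-\Theta(r^3/n^2)}$ |

**Why the Exponent Is Cubic:** Informally, a table that omits $r$ attributes sees $w\cdot x$ blurred by the omitted terms. A small margin can survive this blur at a frequency $\xi$ for which the omitted products $w_i\xi$ are all near integers. Among $n$ weights, one can typically find $r$ whose products lie within about $r/n$ of an integer. Omitting one of these shrinks the signal by a factor $1-\Theta(r^2/n^2)$, so omitting all of them shrinks it by $\exp(-\Theta(r^3/n^2))$. Proposition 5 shows that random weights offer nothing better. Proposition 6 shows that no choice of weights and distribution avoids this leak.

**Computational Efficiency:** Our negative results hold however much time is spent on structure search. On the discriminant side, $\tilde O(n/\epsilon)$ instances suffice for any consistent hyperplane to have error at most $\epsilon$ with high probability [BEHW89]. Linear programming finds such a hyperplane, and Section 2 converts it into NaïveBayes parameters with arbitrarily small empirical LCL. We make no claim about the number of steps taken by gradient descent. Our positive results establish that a good structure exists, without providing an efficient search for it.

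**Scope:** These are worst-case results, and we have not optimized the constants. The hard distributions use a non-uniform class prior, although in Propositions 4(a) and 5 its imbalance is no larger than the stated bound on the advantage. The negative results do not cover exactly balanced classes, or hybrid learners that tune the decision threshold after running OFE. The positive results hold for every prior.

## 6 Related Results

The question comes from [GZ01], which also gives a synthetic example where duplicated attributes hurt NaïveBayes with OFE. That example is repaired by one extra parent per attribute. Discriminant training of NaïveBayes is known to be equivalent to logistic regression [NJ01, RWG+05]. Domingos and Pazzani [DP97] observed that NaïveBayes with frequency estimates fails on some $m$-of-$n$ concepts, even though these are linearly separable. Proposition 4 also uses an $m$-of-$n$ concept, but with a distribution that defeats every structure lacking a complete table.

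Several empirical studies report that well-chosen structures with generative parameters classify well [GD04, PB05, SU21]. Our results are compatible with those findings, but show that they have no distribution-free counterpart, even for separable data.

The closest mathematical work concerns halfspaces. The classical bounds on integer weights [Mur71, Hås94] govern how weakly a halfspace can correlate with single attributes. Sherstov [She13, She21] constructed halfspaces that no polynomial of degree $cn$ approximates pointwise with error below $1-2^{-\Omega(n)}$, for a certain constant $c>0$. By duality, these yield separable pairs $P_0,P_1$ whose marginals on $cn$ attributes are exponentially close. Combined with (3), this would give the case of Proposition 5 with in-degree at most $cn$. Our Fourier estimate for random weighted sums is of the same kind as Sherstov's. We carry the separation to in-degree $n-o(n)$, identify its rate, and prove the matching converse.

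Pairs of distributions with equal or close marginals also arise in secret sharing [BIVW16, BW17]. Near-tight bounds are known there when the secret is recovered by a symmetric function and coalitions are limited to a small constant fraction of the parties [BMTW19, HV22]. Our results give the corresponding bound for halfspaces and large coalitions.

To state it, let $\sigma(n,r)$ be the infimum, over separable pairs $P_0,P_1$, of the largest total variation distance between their marginals on $n-r$ attributes. Under the uniform prior, that distance equals $\mathrm{cor}_r(P)$. Under any prior it is at most $\mathrm{cor}_r(P)+|\mathbb EY|\le2\,\mathrm{cor}_r(P)$. So Proposition 6, Theorem 1 and (4) give

$$\ln\big(1/\sigma(n,r)\big)=\Theta\big(\ln r+r^3/n^2\big)$$

for $r$ between a sufficiently large constant and $n/2$. We know of no earlier determination of this rate.

Two ingredients of Proposition 6 have classical sources. The reduction to bounded integer weights is the standard argument of [Mur71]. Examining a large weighted sum scale by scale, through its residues, goes back at least to Goldmann, Håstad and Razborov [GHR92]. What we add is a way to find a frequency that both carries signal and nearly annihilates many weights.

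## 7 Conclusions

### 7.1 Future Work

1. Does Theorem 1 remain true for exactly balanced classes? In the example of Proposition 5 the evidence $Z$ is tiny, but we have not shown that its sign is uninformative in every structure.
2. For $n/2<r<n$ we prove only that the advantage is $e^{-\Omega(n)}$. The exact power of $r$ in the polynomial regime is also open, outside the range of Theorem 2(b).

### 7.2 Contributions

We have determined the worst-case tradeoff between structure and discriminant parameters on separable binary data, up to constants in the exponent, for every in-degree from $n/2$ to $n-1$. Frequency estimates need nearly complete tables to recover even a small part of what discriminant training achieves with the NaïveBayes structure. In this range, no separable distribution makes the gap larger than our examples do, beyond those constants.

## A Proofs

We write $\Lambda=r^3/n^2$ and $\mathrm e(z)=\exp(2\pi\sqrt{-1}\,z)$. The distance from $z$ to the nearest integer is $\|z\|$.

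**Proof of Theorem 1:** The second inequality follows from Proposition 6 and (4).

For the first, Proposition 4(a) and $\gamma\le1/2$ together give $\ln(1/\gamma)=\Omega(\ln2r)$. This suffices if $\Lambda<1$. If $\Lambda\ge1$, then $n^2\le r^3$, and Proposition 5 gives

$$\Lambda/60000\;\le\;\ln(1/\gamma)+\ln(40r^3)\;=\;O(\ln(1/\gamma)).\qquad ∎$$

**Proof of Theorem 2:** Part (a) follows from Proposition 4(b). Part (b) follows from Proposition 4(a), Proposition 7 and (4). ∎

**Proof of Corollary 3:** If $r=n-k(n,\epsilon)\ge1$, then $\gamma(n,r)\ge\epsilon$. Proposition 4(a) then gives $r=O(\epsilon^{-2}\ln(1/\epsilon))$. Proposition 5 gives $\Lambda\le60000\ln(40n^2/\epsilon)$, which is $O(\ln(1/\epsilon))$ in case (b).

Conversely, the structure in (4) has in-degree $n-r$. For (a), apply Proposition 7 with $r=\lfloor1/(64\epsilon^2)\rfloor$. For (b), take $r=\lfloor a(n^2\ln(1/\epsilon))^{1/3}\rfloor$ with a small constant $a>0$. Then $r\le n/2$ and $r^{-5}\ge\epsilon^{5/6}$. Proposition 6 gives advantage $\Omega(\epsilon^{5/6+O(a^3)})$, which exceeds $\epsilon$ for small $a$ and large $n$. ∎

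**Proof of Proposition 4:** Let $t=\lfloor n/2\rfloor$ and $p=t/n$. Fix an $r$-deficient structure and draw $x$ from $P_0$.

*The terms of $Z$.* Renumber the attributes so that the children of $C$ are $X_1,X_2,\dots$ in reverse topological order. For $i=0$ and for each child $X_i$, put

$$U_i=[n]\setminus A_i,\qquad u_i=|U_i|,\qquad j_i=|x_{U_i}|.$$

We have $u_0\ge r$. For a child, $\{1,\dots,i\}\subseteq U_i$, and $u_i\ge\max(r+1,i)$.

If the complement of $A$ has $u$ elements and contains $j$ ones of $x$, then

$$\rho_A(x)=\frac{\binom u{j+1}\big/\binom n{t+1}}{\binom uj\big/\binom nt}=\frac{u-j}{j+1}\cdot\frac{t+1}{n-t}.$$

So $Z=\sum_{i\ge0}\ell_i$, where

$$\ell_0=\ln\Big(\frac{u_0-j_0}{j_0+1}\cdot\frac{t+1}{n-t}\Big),\qquad
\ell_i=\begin{cases}\ln(1+1/j_i)&\text{if }x_i=1,\\ \ln\big(1-1/(u_i-j_i)\big)&\text{if }x_i=0\end{cases}\quad(i\ge1).$$

Put $V_0=U_0$, and $V_i=U_i\setminus\{i\}$ for $i\ge1$. The term $\ell_i$ is defined exactly when $x$ has a zero in $V_i$.

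*Concentration.* For any $a_i\ge0$, not all zero, and any $s>0$,

$$P_0\Big(\Big|\sum_i a_i(x_i-p)\Big|>s\Big)\le2\exp\Big(-2s^2\Big/\sum_ia_i^2\Big).\tag{5}$$

To see this, note that any $k$ given coordinates are all one with probability at most $p^k$. Expanding $\prod_i(1+(e^{\lambda a_i}-1)x_i)$ for $\lambda\ge0$ shows that the moment generating function of $\sum a_ix_i$ is at most its value for independent bits. The same holds for $\sum a_i(1-x_i)$. Hoeffding's bound [Hoe63] on that function then gives (5).

*Large terms.* Let $R$ be an integer exceeding a sufficiently large constant. Call $\ell_i$ *large* if $u_i\ge R$. We claim:

> With probability $1-O(1/R)$, all large terms are defined, and their sum has absolute value $O(\sqrt{(\ln R)/R})$.

Large terms have $u_i\ge\max(R,i)$. Summing over them,

$$\sum u_i^{-2}=O(1/R),\qquad \sum u_i^{-3/2}\sqrt{\ln u_i}=O\big(\sqrt{(\ln R)/R}\big).\tag{6}$$

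By (5), the event $|j_i-pu_i|>\sqrt{u_i\ln u_i}$ has probability at most $2u_i^{-2}$. Also $|pu_i-u_i/2|\le1/2$. So with probability $1-O(1/R)$, every large term satisfies

$$|j_i-u_i/2|\le2\sqrt{u_i\ln u_i}\le u_i/4.$$

On this event the large terms are defined. If $\ell_0$ is large, then $|\ell_0|=O(\sqrt{(\ln R)/R})$. Each large term with $i\ge1$ satisfies

$$\ell_i=\frac{4}{u_i}\Big(x_i-\frac12\Big)+O\big(u_i^{-3/2}\sqrt{\ln u_i}\big).$$

The remainders are controlled by (6). Replacing $1/2$ by $p$ in the linear terms changes their sum by at most $2/R$. By (5) and (6), the resulting sum has absolute value $O(\sqrt{(\ln R)/R})$ except with probability $2/R$. This proves the claim.

*Part (a).* The statement is trivial for bounded $r$. Otherwise take $R=r$, so that all terms are large. Apply (3) with $\varepsilon=O(1/r)$ and with $b$ a sufficiently large constant times $\sqrt{(\ln r)/r}$. This $b$ does not depend on the structure.

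*Part (b).* Fix a constant $R$ for which, with probability at least $0.99$, the large terms are defined and sum to at least $-1$. There are at most $R$ other terms, and their sets $V_i$ cover at most $R^2$ coordinates. Let $\mathcal E$ be the event that each of these $V_i$ contains a zero.

For independent fair bits, decreasing events are positively correlated [Har60]. Since $|V_i|\ge\max(1,i-1)$, the probability of $\mathcal E$ for such bits is at least

$$\tfrac14\prod_{k\ge1}(1-2^{-k})>0.07.$$

For large $n$, the marginal of $P_0$ on any $R^2$ coordinates is within $0.01$ of uniform in total variation. Hence $P_0(\mathcal E)\ge0.06$. On $\mathcal E$, each term that is not large is defined and is at least $-\ln R$.

So $Z\ge-R\ln R-1$ with probability at least $0.05$. Take $b=R\ln R+2$. The first inequality of (3) gives the result with $\epsilon_0=0.05/(1+e^b)$. ∎

**Proof of Proposition 5:** Put

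$$\eta=e^{-\Lambda/30000},\qquad H=\eta^{-3},\qquad \delta=\frac r{64n}.$$

We may assume $40n^2\sqrt\eta<1/2$, as otherwise there is nothing to prove. Then $r\ge\Lambda>60000\ln(80n^2)$.

*Step 1: the weights.* We show that some $w\in[0,1]^n$ satisfies

$$\prod_{i\in T}|\cos\pi w_i\xi|\le\eta^4\qquad\text{whenever }|T|\ge r\text{ and }1\le|\xi|\le H.\tag{7}$$

Draw the $w_i$ independently and uniformly from $[0,1]$. For fixed $\xi\ge1$, the event $\|w_i\xi\|\le\delta$ has probability at most $2\delta\lceil\xi\rceil/\xi\le4\delta$. The expected number of such $i$ is at most $r/16$. By the Chernoff bound, there are $r/2$ or more with probability at most $(e/8)^{r/2}<e^{-r/2}$.

Choose a grid in $[1,H]$ with at most $H/\delta$ points, such that every point of $[1,H]$ is within $\delta/2$ of the grid. We have $H/\delta\le64ne^{r/10000}<e^{r/2}$. So for some $w$, every grid point has fewer than $r/2$ such indices.

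For this $w$ and any $\xi\in[1,H]$, all but fewer than $r/2$ indices have $\|w_i\xi\|\ge\delta/2$. Since $|\cos\pi z|\le\exp(-\pi^2\|z\|^2/2)$, the product in (7) is at most

$$\exp(-\pi^2r\delta^2/16)=\exp(-\pi^2\Lambda/65536)\le\eta^4.$$

*Step 2: shift invariance.* Let $\phi(u)=\eta^{-1}\max(0,1-|u|/\eta)$. This density has Fourier transform $\hat\phi(\xi)=\sin^2(\pi\eta\xi)/(\pi\eta\xi)^2$. Define

$$f_T(u)=2^{-|T|}\sum_{z\in\{0,1\}^T}\phi(u+w_T\cdot z).$$

For $|T|\ge r$, Fourier inversion gives

$$\begin{aligned}|f_T(u)-f_T(u-2\eta)|&\le\int_{\mathbb R}\hat\phi(\xi)\,|1-\mathrm e(2\eta\xi)|\prod_{i\in T}|\cos\pi w_i\xi|\,d\xi\\&\le4\pi\eta+4H\eta^4+\frac4{\pi^2\eta^2H}\;<\;17\eta.\end{aligned}\tag{8}$$

The three terms come from the ranges $|\xi|\le1$, $1\le|\xi|\le H$ and $|\xi|\ge H$.

*Step 3: the distribution.* The density $f_{[n]}$ is supported on an interval of length at most $2n$. So there is a real $t$ with $f_{[n]}(-t)\ge1/(2n)$. Define

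$$N_c=f_{[n]}(-t-2\eta c),\qquad P_c(x)=2^{-n}\,\phi(w\cdot x-t-2\eta c)/N_c.$$

Here $N_0\ge1/(2n)$, and $N_1>0$ by (8). The hyperplane $w\cdot x=t+\eta$ strictly separates the supports of $P_0$ and $P_1$.

*Step 4: the evidence is small.* Let $A$ have complement $T$ with $|T|\ge r$, and put $u=w_A\cdot x_A-t$. Then

$$P_c(x_A)=2^{-|A|}f_T(u-2\eta c)/N_c.$$

Summing over $x_A$ shows that the event $f_T(u)<\sqrt\eta$ has $P_0$-probability at most $\sqrt\eta/N_0\le2n\sqrt\eta$. Outside this event, (8) shows that the ratio

$$\tilde\rho_A(x)=f_T(u-2\eta)/f_T(u)$$

is within $17\sqrt\eta\le1/2$ of $1$. Hence $|\ln\tilde\rho_A(x)|\le34\sqrt\eta$.

Now $\rho_A=\tilde\rho_A/\tilde\rho_\emptyset$. So for any $r$-deficient structure, (2) is a signed sum of at most $2n+2\le4n$ terms $\ln\tilde\rho_A$, each with $|A|\le n-r$. Except with $P_0$-probability $8n^2\sqrt\eta$, therefore, $Z$ is defined and $|Z|\le136n\sqrt\eta$.

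Take $b=140n\sqrt\eta$. By (3), the error is at least $1/2-(35n+4n^2)\sqrt\eta\ge1/2-40n^2\sqrt\eta$. ∎

**Proof of Proposition 6:** Let $w,\theta$ separate $P$, and write $\kappa=\mathrm{cor}_r(P)$.

*Step 0: a crude bound.* Take disjoint sets $T,T'$ of size $r$, and fix the values of the remaining attributes. Then $w\cdot x-\theta=a(x_T)-a'(x_{T'})$ for functions $a,a'$ that together take at most $2^{r+1}$ values. Replace each value by its rank among them, divided by $2^{r+1}$.

Doing this for every setting of the remaining attributes gives functions $g,g'$ into $[0,1]$. They ignore $T'$ and $T$ respectively, and $Y(g-g')\ge2^{-r-1}$ on the support of $P$. So $\kappa\ge2^{-r-2}$.

This proves the proposition if $r<150$ or $n<300r$, because then $r\le150+90000\Lambda$. From now on assume $r\ge150$ and $n\ge300r$, and put

$$m=\min(\lfloor n/2\rfloor,\,r^2)\;\ge\;150r.$$

*Step 1: integer weights.* Let $F$ be any set of $2m$ attributes. Consider the vectors $v\in\mathbb R^F$ such that, for every $d\in\{-1,0,1\}^F$,

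$$v\cdot d\ge1\ \text{ if }w_F\cdot d>0,\qquad v\cdot d=0\ \text{ if }w_F\cdot d=0.$$

This polyhedron contains a multiple of $w_F$ and contains no line, so it has a vertex. By Cramer's rule, a positive multiple of that vertex has even integer entries with $|v_i|\le2(2m)!$. Fix this $v$. It orders $\{0,1\}^F$ exactly as $w_F$ does, including ties. Hence there is an odd-integer-valued function $\tau$ of the attributes outside $F$ such that

$$s(x)=v\cdot x_F-\tau(x_{[n]\setminus F})$$

has sign $Y$ on the support of $P$.

Call the $m$ indices with the largest $|v_i|$ *heavy*, and the other $m$ indices of $F$ *light*. Let $W$ be the smallest $|v_i|$ of a heavy index. If $W=0$, then $s$ ignores the light indices and $\kappa=1$. So assume $W>0$, and put

$$D=\lfloor W/8\rfloor,\qquad q=P(|s|>D)=P(|s|>W/8).$$

*Step 2: large margins.* Take disjoint sets $T,T'$ of $r$ light indices, and let $\Delta=v_T\cdot x_T-v_{T'}\cdot x_{T'}$. Then $|\Delta|\le2rW$. Moreover $s-\Delta$ ignores $T$, and $s+\Delta$ ignores $T'$.

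Let $h(u)$ be $u/(4rW)$ clipped to $[-1,1]$. For fixed $\Delta$, the average $\frac12(h(s-\Delta)+h(s+\Delta))$ is odd and nondecreasing in $s$, and equals $s/(4rW)$ for $|s|\le2rW$. Its product with $Y$ is therefore nonnegative, and is at least $1/(32r)$ when $|s|>W/8$. Taking expectations,

$$q\le32r\kappa.\tag{9}$$

If $D=0$, then $q=1$ and we are done. Assume $D\ge1$.

*Step 3: small margins carry Fourier mass.* Define

$$\psi(\xi)=\mathbb E\big[Y\,\mathrm e(\xi s)\,\mathbf 1\{|s|\le D\}\big],\qquad S(\xi)=\sum_{k=1}^D\big(\mathrm e(-k\xi)-\mathrm e(k\xi)\big).$$

All integrals below are over $[0,1]$. Since $Y$ is the sign of $s$, we have $\int\psi S=1-q$. Summing the geometric series gives $|S(\xi)|\le\min(2D,1/\|\xi\|)$.

The Fejér kernel $\Phi_M(\xi)=\sin^2(\pi M\xi)/(M\sin^2\pi\xi)$ is a nonnegative trigonometric polynomial of degree $M-1$ with integral $1$. It is at least $4M/\pi^2\ge M/3$ when $\|\xi\|\le1/(2M)$. Let $\omega$ be the sum of $\Phi_M$ over the powers of two $1\le M\le D$, and let $L$ be the number of these powers. Then

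$$\int\omega=L\le\log_2\big((2m)!\big)\le2m^2\le2r^4.$$

Given $\xi$, let $M$ be the largest power of two not exceeding $\min(D,1/(2\|\xi\|))$. Then $|S(\xi)|\le4M\le12\,\omega(\xi)$. So $1-q\le12\int|\psi|\omega$, and Cauchy–Schwarz gives

$$I:=\int|\psi|^2\omega\;\ge\;\frac{(1-q)^2}{144L}.\tag{10}$$

*Step 4: a frequency that nearly annihilates many weights.* Put $\delta=8r/m<1/2$. Let $N(\xi)$ count the heavy indices with $\|v_i\xi\|\le\delta$.

The indicator of $\|v_i\xi\|\le\delta$ has mean $2\delta$ and period $1/|v_i|$. For a heavy index, it is therefore orthogonal to $\mathrm e(k\xi)$ for all integers $0<|k|<W$. Both $\omega$ and $|\psi|^2\omega$ are trigonometric polynomials of degree less than $3D<W$. Hence

$$\int\omega N=2\delta mL,\qquad\int|\psi|^2\omega N=2\delta mI.$$

The set where $N<\delta m$ contributes at most $\delta mI$ to the second integral, so its complement contributes at least $\delta mI$. Comparing with the first integral, some $\xi$ has $N(\xi)\ge\delta m=8r$ and $|\psi(\xi)|^2\ge I/(2L)$. Fix this $\xi$. By (10),

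$$\big|\mathbb E[Y\mathrm e(\xi s)]\big|\;\ge\;\frac{1-q}{17L}-q\;\ge\;\frac1{17L}-2q.\tag{11}$$

*Step 5: ignoring $r$ attributes.* Let $J$ be a set of $8r$ heavy indices with $\|v_i\xi\|\le\delta$. For $T\subseteq J$, define

$$g_T(x)=\mathrm e\big(\xi(s(x)-v_J\cdot x_J)\big)\prod_{i\in J\setminus T}\big(2\,\mathrm e(\xi v_ix_i)-1\big).$$

The function $g_T$ ignores $T$. If $T$ is a uniformly random subset of $J$, the factors for different $i\in J$ are independent, with means $\mathrm e(\xi v_ix_i)$. So $\mathbb E_T\,g_T(x)=\mathrm e(\xi s(x))$ for every $x$.

For $|z|=1$ we have $|2z-1|^2=1+2|z-1|^2$. Therefore

$$|g_T|\le(1+8\pi^2\delta^2)^{4r}\le Q:=\exp(2048\pi^2r^3/m^2).$$

Since $m\ge150r$, we have $Q\le e^r$.

If $|T|\ge r$, then $|\mathbb E[Yg_T]|\le Q\kappa$. This follows by multiplying $g_T/Q$ by a suitable constant of modulus one and taking the real part. By Hoeffding's inequality, $|T|<r$ has probability at most $e^{-2r}$. Combining these facts with (9) and (11),

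$$\frac1{17L}\;\le\;64r\kappa+Q\kappa+Qe^{-2r}\;\le\;65rQ\kappa+e^{-r}.$$

As $r\ge150$ and $L\le2r^4$, we have $e^{-r}\le1/(34L)$. So $\kappa\ge1/(4420\,r^5Q)$. Finally, $r^3/m^2\le1/r+9\Lambda$, which gives $Q=O(1)\,e^{O(\Lambda)}$. ∎

**Proof of Proposition 7:** Let $w,\theta$ separate $P$, and put $m=32r^3$.

*Step 1: weights that converge rapidly.* We find $m$ attributes, renumbered $1,\dots,m$, and a real $\mu$ such that the differences $d_i=w_i-\mu$ satisfy $|d_{i+1}|\le|d_i|/4$.

Start with $S_1=[n]$. Given $S_i$, let $\lambda_i$ be the length of the smallest interval containing its weights. Cut that interval into 12 equal closed pieces, and select a piece holding at least $|S_i|/12$ of the indices. One of the two extreme weights is at distance at least $\lambda_i/3$ from this piece. Choose its index as attribute $i$. Let $S_{i+1}$ consist of the other indices of $S_i$ whose weights lie in the piece. (This also makes sense when $\lambda_i=0$.)

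We have $|S_{i+1}|\ge|S_i|/12-1$. Since $n\ge24^m$, induction gives $|S_i|\ge24^{m+1-i}$. Let $\mu$ be a weight from $S_{m+1}$. Then $\lambda_i/3\le|d_i|\le\lambda_i$ and $\lambda_{i+1}\le\lambda_i/12$, as required.

*Step 2: only one bit is critical.* Let $\mathrm{sg}(u)$ be $1$ if $u>0$, and $-1$ otherwise. Fix a real $a$, and consider

$$h_a(x)=\mathrm{sg}\Big(a+\sum_{i\le m}d_ix_i\Big).$$

Discard the coordinates with $d_i=0$, and complement those with $d_i<0$. The sum then orders the strings lexicographically. So either $h_a$ is constant, or it tests whether the string is at least some string $x^a$.

Suppose the bits in a set $T$ are hidden. We estimate $h_a(x)$ by filling them in from $x^a$, or by returning the constant value. The estimate is correct unless $T$ contains the first position at which the string differs from $x^a$. Call that position, if it exists, *critical* for $(a,x)$.

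*Step 3: the predictor.* Draw $i_1,\dots,i_r,i'_1,\dots,i'_r$ independently and uniformly from $[m]$. Put

$$T=\{i_1,\dots,i_r\},\qquad\Delta=\sum_{k=1}^r(x_{i'_k}-x_{i_k}),\qquad a=\sum_{i>m}w_ix_i-\theta+\mu\big(|x_{[m]}|+\Delta\big).$$

Then $h_a(x)=\mathrm{sg}(w\cdot x-\theta+\mu\Delta)$.

If the $2r$ indices are not distinct, let $g=0$. Otherwise $a$ does not depend on $x_T$, and we let $g(x)$ be the estimate of $h_a(x)$ from Step 2. In both cases $g$ ignores $r$ attributes.

Fix a labeled instance $(x,Y)$ in the support of $P$. As the indices vary, $a$ takes at most $2r+1$ values, so at most $2r+1$ positions can be critical. Hence

$$\Pr\big(g(x)\ne h_a(x)\big)\le\frac{\binom{2r}2+r(2r+1)}m=\frac{4r^2}m=\frac1{8r}.$$

The variable $\Delta$ is symmetric about $0$. At least one of the two numbers $w\cdot x-\theta\pm\mu\Delta$ has sign $Y$, and both do when $\Delta=0$. So $\mathbb E[Yh_a(x)]\ge\Pr(\Delta=0)$. With $p=|x_{[m]}|/m$,

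$$\Pr(\Delta=0)=\int_0^1|1-p+p\,\mathrm e(\xi)|^{2r}d\xi\;\ge\;\int_0^1\cos^{2r}(\pi\xi)\,d\xi=\binom{2r}r4^{-r}\;\ge\;\frac1{2\sqrt r}.$$

It follows that

$$\mathbb E[Yg(x)]\ge\frac1{2\sqrt r}-\frac1{4r}\ge\frac1{4\sqrt r},$$

where the expectation is over the indices. Averaging over $P$ and fixing the best choice of indices completes the proof. ∎
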